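# An Optimal Anti-Folk Theorem for Repeated Games with Differentially Private Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far equilibrium play in a repeated game with discount factor $\delta$ can depart from stage-game equilibrium when signals are $(\epsilon,\gamma)$-differentially private. For perfect public equilibria we find the exact worst-case regret over any window of periods, in units of a player's highest payoff minus his minmax payoff. A one-period window gives the theorem of Pai, Roth and Ullman with the best constant. The infinite window gives a closed form $\eta^*\le \frac{\delta\epsilon}{2\sqrt{1-\delta^2}}+\frac{\delta\gamma}{1-\delta}$.

Our other results take payoffs in $[0,1]$. Under private monitoring, discounted average play in any Nash equilibrium is an $\eta^*$-approximate correlated equilibrium. It is an $\eta^*$-approximate coarse correlated equilibrium if a player's action is hidden only from his opponents' signals. Under public monitoring with private strategies, collapse to stage *Nash* equilibria has its own threshold. For $n\ge4$ players, $\delta\ge\frac12$ and $\epsilon\le1$, it holds on average for all games if and only if $n(\epsilon^2+\gamma)/(1-\delta)\to0$. Finally, we give a necessary and sufficient condition on arbitrary public monitoring structures for average regret to vanish for all payoff functions.

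## 1 Introduction

Long relationships sustain behavior that a single meeting cannot. A player gives up a gain today because his opponents will treat him better tomorrow, and the folk theorems show that among patient players this supports a very large set of outcomes. For this to work, the opponents must learn something about what he did. In a large population they often see only a noisy aggregate, which depends very little on any one player.

Pai, Roth and Ullman (2014) measure this dependence by differential privacy. Suppose that payoffs lie in $[0,1]$ and the public signal is $(\epsilon,\gamma)$-differentially private. They prove that a perfect public equilibrium prescribes a $\frac{\delta}{1-\delta}(\epsilon+\gamma)$-approximate stage Nash equilibrium after every history. They also ask whether a more general condition yields an anti-folk theorem.

In this paper we find the optimal form of their theorem. A player's *regret* in a period is what he would gain in that period by playing a best reply. His *stake* is his highest payoff minus his minmax payoff. Over all games with $(\epsilon,\gamma)$-private public signals and all perfect public equilibria, the largest ratio of discounted average regret to stake is exactly

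$$
\eta^*=1-\frac{1-\delta}{1-\beta}\left(1-\frac{\beta\theta}{\sqrt{1-\beta^2+\beta^2\theta^2}}\right),\qquad \beta=\delta(1-\gamma),\quad\theta=\tanh\frac\epsilon2 .\tag{1}
$$

We also find the exact ratio for every finite window of periods, starting from any history (Theorems 1 and 2). The worst case is a symmetric anonymous game.

With payoffs in $[0,1]$, we then go further in three directions.

First, we allow private strategies under public monitoring. Players can then use the public signal to correlate their actions, and the extension to this case stated by Pai, Roth and Ullman is false (Example 1). We show that average play is still close to stage Nash play when $n(\epsilon^2+\gamma)/(1-\delta)$ is small. The factor $n$ cannot be removed in general. It can be removed when each player moves each other player's payoff by $O(1/n)$ (Theorems 3 and 4).

Second, the bound $\eta^*$ holds for all Nash equilibria under private monitoring, with correlated equilibrium as the stage concept. For coarse correlated equilibrium it holds even if a player's own signal reveals his action, and there it is exactly optimal whenever $\eta^*\le\frac16$ (Theorems 5 and 6).

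Third, we answer the question about more general conditions for public monitoring. Average regret vanishes for all payoff functions if and only if $\frac{\delta}{1-\delta}H\to0$, where $H$ is the largest squared Hellinger distance by which one player can move the signal (Theorem 7).

### 1.1 Related Work

Anti-folk theorems for large populations begin with Green (1980) and Sabourian (1990); see also Al-Najjar and Smorodinsky (2001). Two later papers are closest to this one.

Sugaya and Wolitzky (2023) bound the discounted average gain from a deviation, in any Nash equilibrium, by $\sqrt{\frac{\delta}{1-\delta}\chi^2V}$. Here $\chi^2$ measures the deviation's effect on the whole signal profile, and $V$ is the on-path payoff variance. They show by a folk theorem that this tradeoff is tight in order. For $\gamma=0$ and payoffs in $[0,1]$, their inequality gives $\sinh(\epsilon/2)\sqrt{\delta/(1-\delta)}$, so the square-root order in (1) is due to them. The exact value (1) is smaller by a factor of more than $\sqrt2$.

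Their inequality gives no bound from $(\epsilon,\gamma)$-privacy with $\gamma>0$, or from privacy of the opponents' signals alone, since neither controls $\chi^2$. For private strategies it leads to correlated rather than Nash equilibrium. On the other hand, it can exploit a small payoff variance, which our bounds do not. Sugaya and Wolitzky (2026) study many players with independent player-level noise, using channel capacity.

Awaya and Krishna (2019) assume only that a player has little effect, in total variation, on his opponents' signals. They obtain approximate coarse correlated equilibrium payoffs, with an error linear in $1/(1-\delta)$. We borrow their use of a permanent deviation. Under the corresponding privacy condition, we replace the linear dependence by a square root in the $\epsilon$ term.

That signals can generate correlation, and push a player below his minmax payoff, is well known (Lehrer, 1991; Gossner and Hörner, 2010). Our contribution is the threshold at which private signals in the sense of differential privacy can do so. From the privacy literature we use the simulation lemma of Kairouz, Oh and Viswanath (2015), the notion of joint privacy of Kearns, Pai, Roth and Ullman (2014), and the exchange argument by which Bassily et al. (2016) show that stable algorithms generalize.

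## 2 Preliminaries

Periods are $t=0,1,2,\dots$, and $\delta\in(0,1)$. We write

$$T=\frac{\delta}{1-\delta},\qquad \langle x_t\rangle=(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb E[x_t].$$

Then $\langle t\rangle=T$, and $\langle\sqrt t\rangle\le\sqrt T$ by Jensen's inequality.

**Stage Game.** Each of $n\ge2$ players has a finite action set $A_i$ and a payoff function $u_i:\prod_jA_j\to\mathbb R$. Let $\bar u_i$ be player $i$'s highest payoff, and $\underline u_i$ his minmax payoff against independent mixed actions. His *stake* is $M_i=\bar u_i-\underline u_i$, which is at most $1$ if payoffs lie in $[0,1]$. His *regret* at a mixed profile $\alpha$ is

$$r_i(\alpha)=\max_{b\in A_i}u_i(b,\alpha_{-i})-u_i(\alpha).$$

**Definition 1.** A mixed profile $\alpha$ is an *$\eta$-approximate Nash equilibrium* if $r_i(\alpha)\le\eta$ for all $i$. A distribution over action profiles is an *$\eta$-approximate correlated equilibrium* if $\mathbb E[u_i(\varphi(a_i),a_{-i})-u_i(a)]\le\eta$ for all $i$ and all $\varphi:A_i\to A_i$. It is an *$\eta$-approximate coarse correlated equilibrium* if this holds for all constant $\varphi$.

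**Monitoring.** After profile $a$ is played, signals $s=(s_1,\dots,s_n)$ are drawn from a law $P_a$ on a standard Borel space, and player $i$ sees $s_i$. Monitoring is *public* if all players see the same signal. Two profiles are *$i$-neighbors* if they differ at most in player $i$'s action. Fix $\epsilon\ge0$ and $\gamma\in[0,1)$, not both zero. Laws $p,q$ are *$(\epsilon,\gamma)$-close* if $p(E)\le e^\epsilon q(E)+\gamma$ and $q(E)\le e^\epsilon p(E)+\gamma$ for all events $E$.

**Definition 2.** The signals are *$(\epsilon,\gamma)$-private* if, for every $i$, the laws of $s$ at any two $i$-neighbors are $(\epsilon,\gamma)$-close. They are *jointly $(\epsilon,\gamma)$-private* if this holds for the laws of $s_{-i}$.

The first condition is differential privacy (Dwork, McSherry, Nissim and Smith, 2006), as used by Pai, Roth and Ullman. The second is weaker.

We also use the squared Hellinger distance $\mathsf H(p,q)=\frac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}$. It is related to total variation by $\mathsf H\le\mathrm{TV}\le\sqrt{2\mathsf H}$. Let $H$ be the largest value of $\mathsf H(P_a,P_{a'})$ over all $i$ and all $i$-neighbors. Let $H^-$ be the same maximum for the laws of $s_{-i}$.

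*Remark 1.* Pai, Roth and Ullman also require $u_i(a)$ to be the expectation of a function of $a_i$ and $s_i$. Our upper bounds do not need this, and our lower bounds are stated without it. In Theorem 2 it can be restored at an arbitrarily small cost in $\epsilon$. One appends a public signal, ignored in equilibrium, that equals $a$ with tiny probability and is uniform otherwise.

**Histories and Strategies.** Each player privately draws an independent random seed $\omega_i$. A strategy is a sequence of measurable maps $a_i^t=\sigma_i^t(\omega_i,s_i^0,\dots,s_i^{t-1})$. Every behavior strategy is outcome-equivalent to one of this form, because a player can recompute his own past actions. Let $h^t=(s^0,\dots,s^{t-1})$. Under public monitoring, a *public strategy* draws each action afresh from a mixed action $\sigma_i(h^t)$.

**Solution Concepts.** Player $i$'s payoff is $\langle u_i(a^t)\rangle$, and Nash equilibrium has its usual meaning. A *perfect public equilibrium* (PPE) is a profile of public strategies that is a Nash equilibrium after every public history.

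**Composition.** Define two laws on four letters, with $\theta=\tanh(\epsilon/2)$:

| | $\top$ | $+$ | $-$ | $\bot$ |
|---|---|---|---|---|
| $R$ | $\gamma$ | $(1-\gamma)\frac{1+\theta}2$ | $(1-\gamma)\frac{1-\theta}2$ | $0$ |
| $Q$ | $0$ | $(1-\gamma)\frac{1-\theta}2$ | $(1-\gamma)\frac{1+\theta}2$ | $\gamma$ |

They are $(\epsilon,\gamma)$-close, and they can simulate every other such pair.

**Lemma 1** (Kairouz, Oh and Viswanath, 2015). *If $p,q$ are $(\epsilon,\gamma)$-close, there is a Markov kernel that maps $R$ to $p$ and $Q$ to $q$.*

Murtagh and Vadhan (2016, Lemma 3.2) give an explicit kernel. Their construction applies unchanged with densities in place of mass functions. By data processing, $(\epsilon,\gamma)$-private signals therefore satisfy

$$H\le H_0:=\mathsf H(R,Q)=1-\frac{1-\gamma}{\cosh(\epsilon/2)}\le\gamma+\frac{\epsilon^2}8 .$$

For $\epsilon\le1$, $H_0$ is within a constant factor of $\epsilon^2+\gamma$.

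Let $d_k=\mathrm{TV}(R^k,Q^k)$ be the distance between the $k$-fold products, with $d_0=0$.

**Lemma 2.** *Take two strategy profiles that differ only in player $i$'s strategy, and fix all seeds.*

*(a) Suppose that the signals are $(\epsilon,\gamma)$-private, and that player $i$'s maps differ only at $k$ given dates before $t$. Then the two laws of $h^t$ are within $d_k$ in total variation. This remains true conditional on the signals before the first of those dates.*

*(b) Suppose that the signals are jointly $(\epsilon,\gamma)$-private. Then the two laws of $(s_{-i}^0,\dots,s_{-i}^{t-1})$ are within $d_t$ in total variation.*

*(c) Without any privacy assumption, the squared Hellinger distance between the two laws is at most $kH$ in (a), and at most $tH^-$ in (b).*

*Proof.* (a) At any date, the past signals determine the profiles $a,a'$ that the two strategy profiles prescribe, and these are $i$-neighbors. At each of the $k$ dates, generate the next signal by feeding a new letter into the kernel $K_{a,a'}$ from Lemma 1. At the other dates $a=a'$, and we draw from $P_a$. This single randomized map sends $R^k$ to the first law and $Q^k$ to the second. Randomized maps do not increase total variation. The same construction can be started from any given signals before the first of the $k$ dates.

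(b) The opponents' past signals determine $a_{-i}$. Given those signals, player $i$'s action has some conditional law $\pi$ under the first profile and $\pi'$ under the second. Let $K_{a,a'}$ now be the kernel for the laws of $s_{-i}$. The kernel

$$\sum_{a_i,a_i'}\pi(a_i)\pi'(a_i')\,K_{(a_i,a_{-i}),(a_i',a_{-i})}$$

maps $R$ and $Q$ to the two conditional laws of the next $s_{-i}$. Conclude as in (a).

(c) In (a), the two conditional laws $p,q$ of the next signal have $\int\sqrt{pq}\ge1-H$ at each of the $k$ dates, and they coincide at the others. Integrating out the signals from last to first bounds the distance by $1-(1-H)^k\le kH$. In (b), joint concavity of $\sqrt{pq}$ gives $\int\sqrt{pq}\ge1-H^-$ at each date, and the same argument applies. ∎

Our bounds are expressed through the numbers

$$\eta_N=\langle d_{\min(t,N)}\rangle,\qquad N\in\{1,2,\dots,\infty\}.$$

In particular, $\eta_1=\delta d_1=\delta(\gamma+(1-\gamma)\theta)$.

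**Lemma 3.** *Let $\beta=\delta(1-\gamma)$, $\eta_\gamma=\frac{\delta\gamma}{1-\beta}$ and $\eta_\epsilon=\frac{\beta\theta}{\sqrt{1-\beta^2+\beta^2\theta^2}}$. Then $\eta_\infty=1-(1-\eta_\gamma)(1-\eta_\epsilon)=\eta^*$, and*

$$\max\{\eta_\gamma,\eta_\epsilon\}\le\eta^*\le\frac{\delta\epsilon}{2\sqrt{1-\delta^2}}+\frac{\delta\gamma}{1-\delta}.$$

*Proof.* Let $S_t$ be a random walk from $0$ with steps $\pm1$ and upward probability $\frac{1-\theta}2$. Then

$$\sum_t\beta^t\Pr(S_t=0)=\sum_j\binom{2j}j\left(\frac{\beta^2(1-\theta^2)}4\right)^j=\frac1{\sqrt{1-\beta^2+\beta^2\theta^2}}.\tag{2}$$

Let $d^0_t$ be the value of $d_t$ when $\gamma=0$. In that case $d_t^0=\frac12\sum_x|R^t(x)-Q^t(x)|$, summed over strings of pluses and minuses. The *balance* of $x$ is its number of pluses minus its number of minuses.

If the balance is nonzero, appending a letter cannot reverse the sign of $R^t(x)-Q^t(x)$. The two extensions of $x$ then contribute to $d^0_{t+1}$ exactly what $x$ contributes to $d^0_t$. If the balance is zero, $x$ contributes nothing and its extensions contribute $\theta Q^t(x)$. Hence $d^0_{t+1}-d^0_t=\theta\Pr(S_t=0)$, and (2) gives

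$$(1-\beta)\sum_t\beta^td^0_t=\sum_t\beta^{t+1}(d^0_{t+1}-d^0_t)=\eta_\epsilon .$$

For general $\gamma$, the laws $R^t$ and $Q^t$ overlap only on strings of pluses and minuses. So $1-d_t=(1-\gamma)^t(1-d^0_t)$, and

$$1-\eta_\infty=\frac{1-\delta}{1-\beta}(1-\eta_\epsilon)=(1-\eta_\gamma)(1-\eta_\epsilon).$$

This gives $\max\{\eta_\gamma,\eta_\epsilon\}\le\eta^*\le\eta_\gamma+\eta_\epsilon$. Finally use $\beta\le\delta$ and $\theta\le\epsilon/2$. ∎

## 3 Composition Yields Optimal Anti-Folk Theorems

### 3.1 Public Monitoring

#### 3.1.1 Perfect Public Equilibria

A player can be induced to accept a large regret today if his whole future depends on today's signal. But his future cannot depend that heavily on every day's signal. To quantify this, we let him play stage best replies for $N$ periods in a row. His gains add up over these periods, while the evidence against him grows only at the rate $d_t$.

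**Theorem 1.** *Suppose that the public signal is $(\epsilon,\gamma)$-private. For every PPE $\sigma$, player $i$, public history $h^\tau$ and $N\in\{1,2,\dots,\infty\}$,*

$$(1-\delta)\sum_{t<N}\delta^t\,\mathbb E\big[r_i(\sigma(h^{\tau+t}))\,\big|\,h^\tau\big]\le M_i\,\eta_N .$$

*In particular, regret after every history is at most $M_i\frac{\delta}{1-\delta}\big(\gamma+(1-\gamma)\tanh\frac\epsilon2\big)$, and discounted average regret from every history is at most $M_i\eta^*$.*

*Proof.* Continuation play is a PPE, so we may take $\tau=0$. Let $V(h)$ be player $i$'s continuation payoff, and let $v(h)=\max_bu_i(b,\sigma_{-i}(h))$. Both take values in $[\underline u_i,\bar u_i]$. For $V$, this is because stage best replies guarantee $\underline u_i$ against public strategies.

Let player $i$ play stage best replies in the first $N$ periods and then return to $\sigma_i$. Write $\mathbb E'$ for expectation under this deviation. It is unprofitable, so Lemma 2(a), averaged over the seeds, gives

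$$
\begin{aligned}
V(\emptyset)&\ge(1-\delta)\sum_{t<N}\delta^t\,\mathbb E'v(h^t)+\delta^N\mathbb E'V(h^N)\\
&\ge(1-\delta)\sum_{t<N}\delta^t\big(\mathbb Ev(h^t)-M_id_t\big)+\delta^N\big(\mathbb EV(h^N)-M_id_N\big)\\
&=V(\emptyset)+(1-\delta)\sum_{t<N}\delta^t\,\mathbb E\,r_i(\sigma(h^t))-M_i\eta_N .
\end{aligned}
$$

When $N=\infty$, the terms with $\delta^N$ are absent. ∎

To attain the bound, we reward players according to the best statistical test of their past behavior. We then set the cost of good behavior, history by history, at the highest level that they will accept.

**Theorem 2.** *Fix any $\delta,\epsilon,\gamma,N$ and $n\ge2$. There is a symmetric anonymous $n$-player game with stakes $M_i=1$ and an $(\epsilon,\gamma)$-private public signal, and a PPE of it, for which Theorem 1 holds with equality for every player at the empty history.*

*For $N=\infty$, this game can be rescaled to have all payoffs in $[0,1]$ and average regret at least $\eta^*/(1+3\eta^*)$.*

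*Proof.* Say that a string of letters *passes* if it contains no $\bot$, and it either contains a $\top$ or has nonnegative balance. Among strings of length $k$, all with $R^k>Q^k$ pass and none with $R^k<Q^k$ do. The probabilities of passing under $R^k$ and $Q^k$ therefore differ by exactly $d_k$.

Let $v(h^t)=1$ if the first $\min(t,N)$ letters of $h^t$ pass, and $v(h^t)=0$ otherwise. With $x_1,x_2,\dots$ drawn independently from $Q$, define

$$W(h)=(1-\delta)\sum_{k\ge0}\delta^k\,\mathbb E\,v(h,x_1,\dots,x_k),\qquad g(h)=T\sum_x\big(R(x)-Q(x)\big)W(h,x).$$

Explicitly,

$$g(h)=T\gamma\,[W(h,\top)-W(h,\bot)]+T(1-\gamma)\theta\,[W(h,+)-W(h,-)].\tag{3}$$

Passing is monotone in each letter under the order $\bot<-<+<\top$, so $0\le g\le T$. Also $g(h^t)=0$ for $t\ge N$. The definitions give

$$W(h)=(1-\delta)v(h)+\delta\sum_xQ(x)W(h,x)=(1-\delta)\big(v(h)-g(h)\big)+\delta\sum_xR(x)W(h,x).\tag{4}$$

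*The game.* Fix $c>0$ with $c\ge\sup g$. Each player chooses to work or shirk, and also chooses bits $y_i,z_i\in\{0,1\}$. Let $\bar y_{-i}$ and $\bar z_{-i}$ be the averages of the other players' bits, and set

$$u_i=\bar y_{-i}-c\,\bar z_{-i}\,\mathbf 1[i\text{ works}].$$

The highest payoff is $1$ and the minmax payoff is $0$. The signal has law $R$ if everyone works and law $Q$ otherwise, so it is $(\epsilon,\gamma)$-private.

*The equilibrium.* After history $h$, each player works, sets $y_i=v(h)$, and sets $z_i=1$ with probability $g(h)/c$. By the second expression in (4), $W$ is each player's continuation payoff. By the first, shirking once gives the same payoff. A player's bits affect neither his own payoff nor the signal. The one-shot deviation principle shows that this profile is a PPE.

Regret at $h$ is $g(h)$. Under the equilibrium law we have $W(\emptyset)=\langle v(h^t)-g(h^t)\rangle$. By definition, $W(\emptyset)$ is also the discounted probability of passing under $Q$. Subtracting gives $\langle g(h^t)\rangle=\langle d_{\min(t,N)}\rangle=\eta_N$.

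*Rescaling.* Let $N=\infty$. Under $Q$, a string of $k$ letters avoids $\bot$ with probability $(1-\gamma)^k$. So $W\le\frac{1-\delta}{1-\beta}$, and the first term of (3) is at most $\eta_\gamma$. The second term is zero if $h$ contains $\top$ or $\bot$. Otherwise, if $h$ has balance $j$,

$$W(h,+)-W(h,-)=(1-\delta)\sum_k\beta^k\Pr\big(j+S_k\in\{-1,0\}\big).$$

By the Markov property at the first visit to a point $m$, we have $\sum_k\beta^k\Pr(S_k=m)\le\sum_k\beta^k\Pr(S_k=0)$. By (2), the second term of (3) is therefore at most $2\eta_\epsilon$. Hence

$$g\le\eta_\gamma+2\eta_\epsilon\le3\eta^*.\tag{5}$$

Take $c=3\eta^*$. Payoffs lie in $[-c,1]$, and mapping this interval onto $[0,1]$ divides regret by $1+c$. ∎

#### 3.1.2 Equilibria in Private Strategies

Theorem 2 of Pai, Roth and Ullman (2014, arXiv version) concerns sequential equilibria in private strategies. It asserts that, given any public history, the players' marginal action distributions form a $T(\epsilon+\gamma)$-approximate Nash equilibrium. Its proof treats the players' past actions as independent given the public signals. They need not be, and the assertion fails.

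**Example 1.** Players 1 and 2 have constant payoffs. Each picks a uniform bit at date $0$ and repeats it forever. Let $\gamma=0$ and $\epsilon>0$. The signal has law $R$ if the bits agree and law $Q$ otherwise. Player 3 can take a safe payoff of $\frac34$, or guess whether the bits agree, earning $1$ if right and $0$ if wrong. He plays a myopic best reply.

This is a sequential equilibrium, signals have full support, and the requirement in Remark 1 holds. After a long run of pluses, player 3 guesses that the bits agree. But each bit is still uniform given the public history, so his regret against the product of the marginals is $\frac14$. This happens however small $\delta$ and $\epsilon$ are.

We obtain a correct statement by comparing the equilibrium with a public strategy profile. Let $\bar\sigma_j(h^t)$ be the law of $\sigma_j^t(\omega_j',h^t)$ for a *fresh* seed $\omega_j'$. For a public strategy this is just $\sigma_j(h^t)$. Let $\mu_{ij}$ be the largest change in $u_i$ that player $j$ can cause alone, and put $\Lambda_i=\sum_{j=1}^n\mu_{ij}$.

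**Theorem 3.** *Suppose that payoffs lie in $[0,1]$ and the public signal is $(\epsilon,\gamma)$-private. Let $\sigma$ be any Nash equilibrium, and put $\zeta_i=\min\{\Lambda_i\eta^*,\sqrt{2nTH}\}$. Then for every player $i$,*

$$\big\langle r_i(\bar\sigma(h^t))\big\rangle\le\eta^*+2\zeta_i\qquad\text{and}\qquad\big|\langle u_i(a^t)\rangle-\langle u_i(\bar\sigma(h^t))\rangle\big|\le\zeta_i .$$

*Moreover, the total variation distance between the law of $a^t$ given $h^t$ and the product law $\bar\sigma(h^t)$ has discounted average at most $\sqrt{2nTH}$.*

*Proof.* Let $\omega'$ be a copy of the seed profile $\omega$, independent of play. Let $f(\omega,h)$ take values in $[0,1]$ and change by at most $c_j$ when only $\omega_j$ changes. We claim that

$$\big|\mathbb Ef(\omega,h^t)-\mathbb Ef(\omega',h^t)\big|\le\min\Big\{d_t\sum_jc_j,\ \sqrt{2ntH}\Big\}.\tag{6}$$

Let $\Pi_\omega$ be the law of $h^t$ given $\omega$, and let $\omega^{(j)}$ be $\omega$ with $\omega_j$ replaced by $\omega_j'$. Changing one seed amounts to changing one player's strategy. Lemma 2 therefore gives

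$$\mathrm{TV}(\Pi_\omega,\Pi_{\omega^{(j)}})\le d_t,\qquad\mathsf H(\Pi_\omega,\Pi_{\omega^{(j)}})\le tH.$$

For the first bound in (6), put $\omega^{[j]}=(\omega'_1,\dots,\omega'_j,\omega_{j+1},\dots,\omega_n)$ and $D_j(h)=f(\omega^{[j-1]},h)-f(\omega^{[j]},h)$. Exchanging $\omega_j$ and $\omega_j'$ preserves the law of $(\omega,\omega')$, negates $D_j$, and turns $\Pi_\omega$ into $\Pi_{\omega^{(j)}}$. So

$$\Big|\mathbb E\int D_j\,d\Pi_\omega\Big|=\frac12\Big|\mathbb E\int D_j\,d(\Pi_\omega-\Pi_{\omega^{(j)}})\Big|\le c_jd_t .$$

Summing over $j$ gives the first bound.

For the second, let $\psi_\omega(h)$ be the square root of the density of $\Pi_\omega$ with respect to the $t$-fold product of $\sum_aP_a$. For each $h$, the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) states that

$$\mathbb E\big(\psi_\omega(h)-\psi_{\omega'}(h)\big)^2\le\sum_j\mathbb E\big(\psi_\omega(h)-\psi_{\omega^{(j)}}(h)\big)^2 .$$

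Integrating over $h$ gives $\mathbb E\,\mathsf H(\Pi_\omega,\Pi_{\omega'})\le ntH$, so $\mathbb E\,\mathrm{TV}(\Pi_\omega,\Pi_{\omega'})\le\sqrt{2ntH}$. By symmetry between $\omega$ and $\omega'$, the difference in (6) equals $\mathbb E\int f(\omega,\cdot)\,d(\Pi_\omega-\Pi_{\omega'})$. This proves (6).

Now let $b(h)$ be a best reply to $\bar\sigma_{-i}(h)$, and define

$$f_1(\omega,h^t)=u_i\big(\sigma^t(\omega,h^t)\big),\qquad f_2(\omega,h^t)=u_i\big(b(h^t),\sigma^t_{-i}(\omega_{-i},h^t)\big).$$

Both satisfy (6) with $c_j=\mu_{ij}$. Replacing $\omega$ by $\omega'$ thus changes the discounted average of each by at most $\zeta_i$. For $f_1$, this is the payoff claim.

By Lemma 2(a), the deviation that always plays $b(h^t)$ earns at least $\langle f_2(\omega,h^t)\rangle-\eta^*$. It is unprofitable, so $\langle(f_2-f_1)(\omega,h^t)\rangle\le\eta^*$. Since $\langle(f_2-f_1)(\omega',h^t)\rangle=\langle r_i(\bar\sigma(h^t))\rangle$, the regret claim follows.

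Finally, let $B(h^t)$ be the set of profiles that are more likely given $h^t$ than under $\bar\sigma(h^t)$. Applying (6) to $f=\mathbf 1[\sigma^t(\omega,h^t)\in B(h^t)]$ proves the last claim. ∎

If $\mu_{ij}=O(1/n)$ for $j\ne i$, the regret and payoff errors are $O(\eta^*)$ for any number of players. In general they vanish when $nTH_0\to0$. The next theorem shows that this condition cannot be weakened.

**Theorem 4.** *Let $n\ge4$ and $\delta\ge\frac12$. There is an $n$-player game with payoffs in $[0,1]$ and an $(\epsilon,\gamma)$-private public signal, and a Nash equilibrium of it, in which some player $i$ earns at most*

$$\underline u_i-\tfrac1{2400}\min\{1,nTH_0\}.$$

The proof is in the appendix. Every mixed profile satisfies $u_i(\alpha)\ge\underline u_i-r_i(\alpha)$. So unless $nTH_0\to0$, this payoff stays away from the payoffs of all lotteries over mixed profiles with vanishing average regret.

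### 3.2 Private Monitoring

With private signals, a player's regret must be measured against his own information:

$$r_i^t=\max_b\ \mathbb E\big[u_i(b,a^t_{-i})-u_i(a^t)\,\big|\,\omega_i,s_i^0,\dots,s_i^{t-1}\big].$$

The argument of Theorem 1 still applies. Furthermore, a player who deviates to a constant action has no use for his own signals, so for such deviations only his opponents' signals need to be private.

**Theorem 5.** *Suppose that payoffs lie in $[0,1]$. Let $\sigma$ be any Nash equilibrium, and let $\bar\pi(a)=\langle\mathbf 1[a^t=a]\rangle$ be its average distribution of play.*

*(a) Suppose that the signals are $(\epsilon,\gamma)$-private. For every $N$, every date $\tau$, and every event $F$ of positive probability determined by player $i$'s information at date $\tau$,*

$$(1-\delta)\sum_{t<N}\delta^t\,\mathbb E[r_i^{\tau+t}\mid F]\le\eta_N .$$

*In particular, $\bar\pi$ is an $\eta^*$-approximate correlated equilibrium.*

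*(b) If the signals are jointly $(\epsilon,\gamma)$-private, then $\bar\pi$ is an $\eta^*$-approximate coarse correlated equilibrium.*

*Proof.* (a) Let $b^t(\omega_i,s_i^0,\dots,s_i^{t-1})$ be a measurable maximizer in the definition of $r_i^t$. On the event $F$, let player $i$ use the maps $b^\tau,\dots,b^{\tau+N-1}$ in place of his equilibrium maps. He uses his equilibrium maps at all other dates, and off $F$.

His payoff at date $\tau+t$ under this deviation is a function $f_t\in[0,1]$ of the seeds and $h^{\tau+t}$. Under the *equilibrium* law,

$$\mathbb E[f_t\mid F]=\mathbb E[u_i(a^{\tau+t})\mid F]+\mathbf 1[t<N]\,\mathbb E[r_i^{\tau+t}\mid F].$$

By Lemma 2(a), passing to the law under the deviation lowers this expectation by at most $d_{\min(t,N)}$. The deviation is unprofitable, so summing with weights $(1-\delta)\delta^t$ gives the inequality.

For the last sentence, take $\tau=0$ and $N=\infty$. Since $a_i^t$ is determined by player $i$'s information, $\mathbb E[u_i(\varphi(a_i^t),a_{-i}^t)-u_i(a^t)]\le\mathbb Er_i^t$ for every $\varphi$.

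(b) Let player $i$ always play $b$. The profile $a_{-i}^t$ is a function of the opponents' seeds and signals. By Lemma 2(b), he earns at least $\langle u_i(b,a^t_{-i})\rangle-\eta^*$, where the average is under the equilibrium law. This cannot exceed $\langle u_i(a^t)\rangle$. ∎

In the game of Theorem 2, shirking is always a best reply. So in both parts of Theorem 5, $\eta^*$ is optimal up to the factor $1+3\eta^*$. In part (b) this factor can be removed.

**Theorem 6.** *Suppose that $\eta^*\le\frac16$. Then Theorem 5(b) is false with any smaller constant in place of $\eta^*$, even for two players.*

The proof is in the appendix.

### 3.3 A Necessary and Sufficient Condition

*Remark 2.* Privacy enters Theorems 1, 3 and 5 only through Lemma 2. By part (c) of that lemma, they hold for arbitrary signals with $d_k$ replaced by $\sqrt{2kH}$ and $\eta^*$ by $\sqrt{2TH}$. In Theorem 5(b), $H^-$ takes the place of $H$.

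This condition has a converse for every individual public monitoring structure. No identification or support assumption is needed.

**Theorem 7.** *Fix $\delta$, action sets with at least two actions each, and any public monitoring structure. Let $\mathcal R$ be the supremum of $\langle r_i(\sigma(h^t))\rangle$ over payoff functions with values in $[0,1]$, PPEs $\sigma$ and players $i$. Then*

$$\tfrac1{200}\min\{1,TH\}\le\mathcal R\le\sqrt{2TH}.$$

*Hence, along any sequence of such structures and discount factors, $\mathcal R\to0$ if and only if $TH\to0$.*

The upper bound follows from Remark 2. The lower bound is proved in the appendix.

## 4 Examples of Large Games

Take payoffs in $[0,1]$. Suppose that a vector is observed with independent $N(0,\varsigma^2)$ noise in each coordinate, where $\varsigma$ is fixed. Moving the vector a Euclidean distance $\ell$ moves the law of the observation by

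$$\mathsf H=1-e^{-\ell^2/8\varsigma^2}\le\frac{\ell^2}{8\varsigma^2}.$$

### 4.1 Noisy Histograms

Let the public signal be the empirical distribution of actions plus noise, as in the leading example of Pai, Roth and Ullman. Then $\ell=\sqrt2/n$. They bound regret at each history of a PPE by $O(T\sqrt{\log n}/n)$.

By Theorem 3 and Remark 2, *every* Nash equilibrium is on average within $O(\sqrt{T/n})$ of stage Nash play, in both regret and payoffs. If each player moves each other player's payoff by $O(1/n)$, the error is $O(\sqrt T/n)$. In that case the collapse to Nash play holds whenever $T=o(n^2)$.

### 4.2 Noisy Realized Payoffs

Suppose that each player privately sees only his own payoff plus noise, and that $\mu_{ij}\le\mu$ for $i\ne j$. A player's action can move his own signal by a constant. The full signal profile therefore need not become private as $n$ grows, and its $\chi^2$-divergence need not vanish.

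His opponents' signals, however, move by at most $\ell=\mu\sqrt n$. By Theorem 5(b) and Remark 2, average play in every Nash equilibrium is a $\frac{\mu\sqrt{nT}}{2\varsigma}$-approximate coarse correlated equilibrium. For $\mu=1/n$, the error vanishes when $T=o(n)$. A bound proportional to $T$ times total variation requires $T=o(\sqrt n)$.

## 5 Conclusions and Open Questions

With $(\epsilon,\gamma)$-private public signals, the largest fraction of his stake that a player can be induced to forgo on average in a perfect public equilibrium is $\eta^*$. For general Nash equilibria with payoffs in $[0,1]$, and for $\delta\ge\frac12$, $\epsilon\le1$ and $n\ge4$, there are two worst-case thresholds. Collapse to correlated equilibrium is governed by $(\epsilon^2+\gamma)/(1-\delta)$. Collapse to Nash equilibrium under public monitoring is governed by $n$ times this quantity.

Several questions remain. For payoffs in $[0,1]$ and $(\epsilon,\gamma)$-private signals, we have located the worst-case average regret only between $\eta^*/(1+3\eta^*)$ and $\eta^*$. Does it have a closed form? The game behind Theorem 4 has very large action sets. Is the factor $n$ still needed when each player has two actions? Finally, is there an analogue of Theorem 7 for each private monitoring structure?

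## Appendix

### Proof of Theorem 4

There are $m=\lfloor(n-2)/2\rfloor\ge n/5$ pairs of players, an announcer, and a target player $i$. Any remaining player has a single action. Everyone except the target has constant payoffs. Each member of a pair chooses a bit. The signal contains one independent letter per pair, drawn from $R$ if that pair's bits agree and from $Q$ otherwise. A player affects at most one letter, so the signal is $(\epsilon,\gamma)$-private.

The pair members draw uniform bits at date $0$ and repeat them through a date $N$, chosen below. Afterwards they use fresh uniform bits. Given $h^t$ with $t\le N$, the pairs are independent. Pair $k$ has probability $(1+\rho_k)/4$ for each agreeing outcome and $(1-\rho_k)/4$ for each disagreeing outcome, where

$$\rho_k=\frac{R^t(x_k)-Q^t(x_k)}{R^t(x_k)+Q^t(x_k)}$$

and $x_k$ is that pair's string of letters. Let $\mathcal N$ be the finite set of laws on $\{0,1\}^{2m}$ that arise in this way. It includes the uniform law. Let $D(\nu)$ be the total variation distance from $\nu$ to the set of laws under which all $2m$ bits are independent.

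The announcer's action is an element $\nu\in\mathcal N$. The target's action is a map $B$ from $\mathcal N$ to subsets of $\{0,1\}^{2m}$. If the bits are $z$, the target earns

$$u_i=\tfrac13\Big(2+\mathbf 1[z\in B(\nu)]-\nu(B(\nu))-D(\nu)\Big)\in[0,1].$$

Suppose that the others mix independently, so that the bits have a product law $\pi$. The action $B(\nu)=\{z:\pi(z)>\nu(z)\}$ then earns $\frac13\big(2+\mathbb E[\mathrm{TV}(\pi,\nu)-D(\nu)]\big)\ge\frac23$. Thus $\underline u_i\ge\frac23$.

In the repeated game, let the announcer name the true law $\nu^t$ of the bits given $h^t$. The target affects neither the signals nor the others' play, and each of his actions has conditional expected payoff $\frac13(2-D(\nu^t))$. Any strategy of his therefore completes a Nash equilibrium, in which he earns $\frac23-\frac13\langle D(\nu^t)\rangle$.

It remains to bound $D(\nu^t)$ for $t\le N$. Let $\nu_k$ be the law of pair $k$, and let $\pi,\pi'$ be laws on $\{0,1\}$. The vectors $\sqrt\pi$ and $\sqrt{\pi'}$ have unit length. Hence $\sum_{z,z'}\sqrt{\nu_k(z,z')\pi(z)\pi'(z')}$ is at most the operator norm of the $2\times2$ matrix with entries $\sqrt{\nu_k(z,z')}$. That norm is

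$$\tfrac12\big(\sqrt{1+\rho_k}+\sqrt{1-\rho_k}\big)\le1-\rho_k^2/8 .$$

Since $\mathrm{TV}\ge\mathsf H$, we get $D(\nu^t)\ge1-\prod_k(1-\rho_k^2/8)$. The $\rho_k$ are independent, and

$$\mathbb E\rho_k^2=\frac12\sum_x\frac{(R^t(x)-Q^t(x))^2}{R^t(x)+Q^t(x)}\ge\mathsf H(R^t,Q^t)=1-(1-H_0)^t .$$

Applying the inequality $1-(1-x)^k\ge\frac12\min\{1,kx\}$ twice gives

$$\mathbb ED(\nu^t)\ge\tfrac12\min\Big\{1,\tfrac m{16}\min\{1,tH_0\}\Big\}\ge\tfrac1{32}\min\{1,mtH_0\}.$$

For $\delta\ge\frac12$, the dates $t\ge T$ have discounted weight at least $\delta^{T+1}=\delta^{1/(1-\delta)}\ge\frac14$. Choose $N$ so that the dates in $[T,N]$ have weight at least $\frac15$. Using $m\ge n/5$, we obtain

$$\tfrac13\langle D(\nu^t)\rangle\ge\tfrac13\cdot\tfrac15\cdot\tfrac1{32}\cdot\tfrac15\min\{1,nTH_0\}=\tfrac1{2400}\min\{1,nTH_0\}.\qquad∎$$

### Proof of Theorem 6

Take $v,W,g$ from the proof of Theorem 2 with $N=\infty$. Let $x^t$ be a string of $t$ independent letters from $R$, and set $w_t=\mathbb E[v(x^t)-g(x^t)]$. We have $\mathbb Ev(x^t)\ge\frac12$, and $g\le\frac12$ by (5), so $w_t\in[0,1]$. By (4),

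$$\mathbb EW(x^\tau)=(1-\delta)\sum_k\delta^kw_{\tau+k}.$$

Fix $\xi\in(0,1)$ and an integer $m\ge T/\xi$. Player 1 either shirks or names one of $m$ keys. Player 2 has constant payoffs, and names a key and two bits $y,z$. Player 1 earns $(1-\xi)y$ if he shirks, $\xi+(1-\xi)z$ if the keys match, and $0$ otherwise.

Player 2 privately sees a fresh uniform key and a letter. The letter is drawn from $R$ if the keys matched and from $Q$ otherwise. Player 1 sees the same fresh key if the keys matched, and an independent uniform key otherwise. His signal is uniform at every action profile, so the signals are jointly $(\epsilon,\gamma)$-private.

Both players name a fixed key at date $0$, and afterwards name the key they last saw. Player 2 sets $y$ equal to the value of $v$ at her string of letters, and sets $z=1$ with probability $w_t$.

Consider any strategy of player 1, and condition on his first failing to match at date $\tau$. His information up to then is independent of the letters. Had he conformed, his continuation payoff would have been $\xi+(1-\xi)\mathbb EW(x^\tau)$. Instead, until he matches again, the letters are drawn from $Q$ and he earns at most $(1-\xi)y$ per period. During that time he knows nothing about player 2's key, so he matches again by date $\tau+k$ with probability at most $k/m$. His continuation payoff is therefore at most $(1-\xi)\mathbb EW(x^\tau)+T/m$. Since $T/m\le\xi$, the profile is a Nash equilibrium.

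Against the average distribution of play, shirking gains

$$(1-\xi)\langle v(x^t)-w_t\rangle-\xi=(1-\xi)\eta^*-\xi .$$

This tends to $\eta^*$ as $\xi\to0$. ∎

### Proof of the lower bound in Theorem 7

We use a promised continuation payoff as the state, as is standard (see Fudenberg, Levine and Maskin, 1994). Assume $H>0$. Let it be attained at $a$ and $(a_i',a_{-i})$, whose signals have densities $p$ and $q$.

Define $\phi_0=\frac{p-q}{p+q}$, with $\phi_0=0$ where $p+q=0$. Put

$$\phi=\phi_0-\int p\,\phi_0,\qquad\Delta=\int\frac{(p-q)^2}{p+q}\in[2H,2].$$

Then $|\phi|\le2$, $\int p\phi=0$, $\int q\phi=-\Delta$, and $\int p\phi^2\le\int p\phi_0^2\le\Delta$. Let $q'$ be the density after any other deviation of player $i$ from $a$. Writing $q'-p=(\sqrt{q'}-\sqrt p)^2+2\sqrt p(\sqrt{q'}-\sqrt p)$ and using Cauchy–Schwarz,

$$\int q'\phi=\int(q'-p)\phi_0\le2H+2\sqrt{2H\Delta}\le3\Delta .$$

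*The game.* Let $\kappa=\frac1{32}\min\{1,\frac1{T\Delta}\}$ and $g=T\kappa\Delta=\frac1{32}\min\{1,T\Delta\}$. Give all players other than $i$ constant payoffs, and fix $j\ne i$. If $j$ does not play $a_j$, player $i$ earns $1$. If $j$ plays $a_j$, player $i$ earns $\frac14$ from $a_i$, $\frac14+g$ from $a_i'$, and $0$ from any other action. Every value in $[\frac14+g,1]$ is then a stage Nash payoff of player $i$, obtained when he plays $a_i'$ and $j$ mixes suitably.

*The equilibrium.* Start from the state $y_0=\frac38$. While $y_t\in[\frac14,\frac58]$, play is *active*: the players choose $a$, and the state moves to $y_{t+1}=(y_t+\kappa\phi(s^t))/\delta$. In state $y$, player $i$ is promised $\frac14+\delta y$. When the state first leaves the interval, the promise is $\frac14+y_t+\kappa\phi(s^t)\in[\frac7{16},\frac{15}{16}]$. It is delivered by repeating a stage Nash equilibrium forever.

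In an active state $y$, conforming yields $(1-\delta)\frac14+\delta(\frac14+y)=\frac14+\delta y$, as promised. A one-shot deviation to $a_i'$ gains $(1-\delta)g-\delta\kappa\Delta=0$. Any other one-shot deviation gains at most

$$-\tfrac{1-\delta}4+3\delta\kappa\Delta=(1-\delta)\big(3g-\tfrac14\big)<0 .$$

So this is a PPE, and player $i$'s regret is $g$ in every active period.

*Length of the active phase.* Up to and including the exit date,

$$\delta^ty_t=\tfrac38+\kappa\sum_{\tau<t}\delta^\tau\phi(s^\tau).$$

Stopped at exit, this is a martingale with variance at most

$$\frac{\kappa^2\Delta}{1-\delta^2}\le\kappa^2\Delta(1+T)\le\kappa^2(2+T\Delta)\le\frac3{1024}.$$

By Doob's maximal inequality, it stays in $(\frac14,\frac12)$ with probability at least $1-64\cdot\frac3{1024}=\frac{13}{16}$. On that event, play is active at every date with $\delta^t\ge\frac45$. These dates have discounted weight more than $\frac15$. Hence

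$$\mathcal R\ge\tfrac{13}{16}\cdot\tfrac15\,g\ge\tfrac1{200}\min\{1,TH\}.\qquad∎$$
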